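# A CONVERSE THEOREM FOR THE SPARSE EVALUATION OF COMPOSITIONS: GENERIC OPTIMALITY OF WAVELETS IN $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any frame of $L_2(\Omega)$, $\Omega\subset\mathbb R^d$, and measure the sparsity of its coefficient arrays by best $N$-term approximation, with or without structural constraints. Suppose that test functions are compressible at all rates $s<s^*$, and that a single nonaffine Lipschitz function acts by composition on the corresponding approximation classes with an almost linear bound. We prove that every bounded, compactly supported function is then approximated, in almost every position, orientation, and size, at least as fast by isotropic wavelet trees as by the frame, up to the rate $s^*$. Wavelets satisfy the hypotheses with $s^*=1/d$ for all Lipschitz functions, and for the absolute value they do so in the largest range possible for any frame. A second theorem assumes no bound on the composition. If $d\ge2$ and a frame approximates jumps across coordinate hyperplanes uniformly at a better rate than wavelets, then every nonaffine continuous function strictly lowers the approximation rate of some bounded function. This applies to curvelets, shearlets, and tensor product wavelets of sufficiently high order.

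**Key words.** nonlinear mappings, frames, best $N$-term approximation, tree approximation, inverse estimates, curvelets

**AMS subject classifications.** 41A25, 41A46, 42C15, 42C40, 47H30

## 1. Introduction

An adaptive solver for a nonlinear equation must repeatedly pass from the expansion coefficients of an iterate $u$ to those of a composition $F(u)$. Cohen, Dahmen, and DeVore [5] showed that, for wavelets, compression survives this step. For a wide class of nonlinearities they proved that the induced map $\mathbf F$ on coefficient arrays satisfies

$$\|\mathbf F(\mathbf u)\|_{\mathcal A^s}\le C(\|\mathbf u\|_{\ell_2})\,\bigl(1+\|\mathbf u\|_{\mathcal A^s}\bigr),\qquad 0<s<s^*. \tag{1.1}$$

Here $\mathcal A^s$ consists of the arrays that can be approximated with error $O(N^{-s})$ on trees with $N$ nodes. The optimal complexity of the schemes in [6] rests on (1.1).

Wavelets also have well-known limitations. They approximate a jump across a hypersurface only at the rate $1/(2(d-1))$. Curvelets [3] and shearlets [11], [14] essentially double this rate in the plane. Tensor product wavelets do better on layers aligned with the axes, and trigonometric expansions do better on oscillations. Since shocks, layers, and oscillations are typical of nonlinear problems, one would like to have both advantages at once. *Is there a basis or frame that compresses better than wavelets and still obeys an estimate like* (1.1)?

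We study this question for compositions acting from $L_2$ to $L_2$, as a flux does on a density or on a gradient. We allow an arbitrary frame, and any constraint on the active index sets that is stable under unions. We obtain two negative answers.

Theorem 3.1 assumes that test functions are compressible and that a weakened form of (1.1) holds for *one* nonaffine Lipschitz function. It concludes that, at rates below $s^*$, no bounded and compactly supported function in generic position is approximated faster than by wavelet trees. The comparison is made for each function individually. No locality, smoothness, multiscale structure, or invariance is required of the frame.

Theorem 5.1 concerns frames that uniformly beat wavelets on jumps, of a function or of a derivative, across coordinate hyperplanes. In such a frame even the qualitative content of (1.1) fails: every nonaffine continuous $F$ lowers the approximation rate of some bounded function. The threshold in this theorem is exactly the wavelet rate.

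Earlier work on compositions fixes the representation and asks which functions operate. We refer to [12] for absolutely convergent Fourier series, [1] for modulation spaces, [2], [16], [17], [19] for Besov spaces, and [18] for algorithms in tensor product bases. Here the representation is the unknown. The classical optimality theorems for bases, due to Kashin [13] and Donoho [9], compare worst cases over a class containing large hypercubes. They do not prevent another system from being better on individual functions. Closest to our technique is the work of Elbrächter and Petersen [10]. They use moment bounds for random rank-one functions to separate neural network approximation from approximation with dictionaries satisfying a lower Riesz bound. Lemma 3.5 and the product pattern in section 5 rest on the same idea.

The proof of Theorem 3.1 runs as follows. Suppose that $f$ oscillates at a scale $h$ and is unexpectedly sparse. A sum of randomly placed copies of a difference of $f$ is then a field that oscillates throughout a fixed region but needs far fewer than $h^{-d}$ coefficients. A product of a fixed number of independent fields of this kind needs nearly $h^{-d}$ coefficients in *every* frame. A fixed number of applications of $F$ imitates the product, and this contradicts (1.1). To obtain the sharp exponent for every $f$, we also use $F$ to remove the large values of the differences.

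Section 2 sets up the problem, and section 3 states and proves the main result. Section 4 verifies the assumptions for wavelets and discusses sharpness. Section 5 treats edges.

## 2. Problem formulation

**2.1. Frames and admissible index sets.** Let $\Omega\subset\mathbb R^d$ be open and nonempty. Let $\Phi=(\varphi_\lambda)_{\lambda\in\mathcal J}$ be a frame of $L_2(\Omega)$, so that the array $\mathbf u=(\langle u,\varphi_\lambda\rangle)_\lambda$ satisfies

$$c_\Phi\|u\|_2\le\|\mathbf u\|\le C_\Phi\|u\|_2, \tag{2.1}$$

where $\|\cdot\|$ is the $\ell_2$-norm. In particular $\|\varphi_\lambda\|_2\le C_\Phi$. The frame may be complex, but the functions to which we apply nonlinear maps are real.

Let $\mathfrak T$ be a family of finite subsets of $\mathcal J$ that contains $\emptyset$ and is closed under finite unions. Examples are all finite sets, trees, and lower sets. We call $(\Phi,\mathfrak T)$ a *representation* and define

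$$\sigma_N(u):=\inf\{\|\mathbf u|_{\mathcal J\setminus\Lambda}\| : \Lambda\in\mathfrak T,\ \#\Lambda\le N\},\qquad |u|_s:=\sup_{N\ge0}(N+1)^s\sigma_N(u).$$

We write $u\in\mathcal A^s$ if $|u|_s<\infty$, and we set $\operatorname{rate}(u):=\sup\{s\ge0:u\in\mathcal A^s\}$. For a Riesz basis, $\sigma_N$ is equivalent to the error of best admissible $N$-term approximation in the dual basis. For a redundant frame it measures the decay of the analysis coefficients, as in [3], [11], [14].

The definitions give

$$\sigma_{N+M}(u+v)\le\sigma_N(u)+\sigma_M(v),\qquad |\sigma_N(u)-\sigma_N(v)|\le C_\Phi\|u-v\|_2. \tag{2.2}$$

Hence $|\cdot|_s$ is lower semicontinuous on $L_2$. Moreover, for $0<s<s_1$,

$$|u+v|_s\le2^s(|u|_s+|v|_s),\qquad |u|_s\le(C_\Phi\|u\|_2)^{1-s/s_1}|u|_{s_1}^{s/s_1}. \tag{2.3}$$

Throughout, $\tau\in(0,2)$ is tied to $s$ by $1/\tau=s+1/2$.

**2.2. The wavelet benchmark.** Let $\Psi$ be a compactly supported, orthonormal, isotropic wavelet basis of $L_2(\mathbb R^d)$. We take its smoothness and number of vanishing moments large enough for the finite range of rates under consideration. We use two standard facts.

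(W1) The quasi norm of $B^{sd}_\tau(L_\tau)$ is equivalent to the $\ell_\tau$ quasi norm of the wavelet coefficients. Without constraints on the index sets, $\mathcal A^s$ corresponds to weak $\ell_\tau$; see [8].

(W2) A compactly supported $f\in B^{sd}_\infty(L_p)$ with $1/p<s+1/2$ is approximated in $L_2$ by wavelet trees with $N$ nodes with error $O(N^{-s})$; see [4] and [5, Proposition 2.2 and Remark 2.3].

In this range, a function $f\in L_p$ belongs to $B^{sd}_\infty(L_p)$ if $\|\Delta_h^rf\|_p\le C|h|^{sd}$ for some integer $r>sd$, where $\Delta_hf=f(\cdot+h)-f$. We denote the rate of wavelet *tree* approximation by $\operatorname{rate}_\Psi$.

**2.3. Generic position.** Any one function can be made an element of a basis, so a meaningful comparison must allow its position to vary. Let $\mathbb G$ be the group of similarities

$$Tx=aOx+b,\qquad a>0,\quad O\in O(d),\quad b\in\mathbb R^d,$$

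with the measure $dT=a^{-1}da\,dO\,db$. Write $f_T:=f\circ T^{-1}$. For compactly supported $f$, let $\mathbb G_f$ be the open set of those $T$ for which $T(\operatorname{supp}f)\subset\Omega$. Our questions now read as follows.

- If a representation obeys (1.1), can $\operatorname{rate}(f_T)$ exceed $\operatorname{rate}_\Psi(f_T)$ on a set of $T$ of positive measure?
- If a representation resolves edges better than wavelets, can any nonaffine $F$ at least preserve rates?

## 3. Representations that admit sparse evaluation

**3.1. General assumptions and the main result.** Fix $0<s^*<\infty$ and a Lipschitz function $F:\mathbb R\to\mathbb R$ that is not affine, normalized by $F(0)=0$.

*Assumption 1.* $C_c^\infty(\Omega)\subset\mathcal A^s$ for $0<s<s^*$.

*Assumption 2.* For all $0<s<s^*$, $\kappa>1$, $R>0$, and compact $D\subset\Omega$, there is a constant $C$ such that

$$|F(u)|_s\le C(1+|u|_s)^\kappa \tag{3.1}$$

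whenever $u$ vanishes outside $D$ and $\|u\|_2\le R$.

With $\kappa=1$ this is (1.1). Allowing every $\kappa>1$ also admits bounds with logarithmic losses in $|u|_s$.

THEOREM 3.1. *Suppose that Assumptions 1 and 2 hold, and let $f$ be real, bounded, and compactly supported. Let $0<s_1<s^*$, and suppose that $\{T\in\mathbb G_f:f_T\in\mathcal A^{s_1}\}$ has positive measure. Then for each $0<s'<s_1$,*

$$f\in B^{s'd}_\infty(L_p)\quad\text{for some } p \text{ with } 1/p<s'+1/2. \tag{3.2}$$

*Consequently, for every real, bounded, compactly supported $f$,*

$$\min\{\operatorname{rate}(f_T),s^*\}\le\operatorname{rate}_\Psi(f_T)\qquad\text{for almost every }T\in\mathbb G_f. \tag{3.3}$$

The proof occupies the rest of this section.

**3.2. The mappings generated by $F$.** Let $\mathcal N$ be the smallest class of real functions of finitely many variables that contains all linear forms and all functions $y\mapsto F(y+y_0)-F(y_0)$, and is closed under composition. Its elements vanish at the origin. Part (i) of the next lemma is a standard argument from neural network approximation [15].

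LEMMA 3.2. *Let $F$ be continuous and not affine.*

(i) *The product $y_1\cdots y_q$ is a locally uniform limit of elements of $\mathcal N$.*

*If $F$ is also Lipschitz, then the following hold.*

(ii) *There is a $B\in\mathcal N$ with $B'(0)=1$ and $|B(y)|\le C_B\min\{|y|,1\}$.*

(iii) *For every $q$ and $\eta>0$ there is a bounded $\Pi\in\mathcal N$ with $|\Pi(y)-y_1\cdots y_q|\le\eta(1+|y|)^{q+1}$ on $\mathbb R^q$.*

*Proof.* (i) The closure of $\mathcal N$ under locally uniform convergence is closed under composition. By Riemann sums it contains $y\mapsto\tilde F(y+y_0)-\tilde F(y_0)$ for every mollification $\tilde F$ of $F$. Choose $\tilde F$ and $y_0$ with $\tilde F''(y_0)\ne0$. Letting $t\to0$ in
$$t^{-2}\bigl[\tilde F(y_0+ty)+\tilde F(y_0-ty)-2\tilde F(y_0)\bigr]$$
shows that the closure contains $y^2$. Polarization and composition give all products.

(ii) There are points $y_0,y_1$ at which $F$ is differentiable with different derivatives. Put
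$$B(y):=\frac{F(y+y_1)-F(y_1)-F(y+y_0)+F(y_0)}{F'(y_1)-F'(y_0)}.$$
This function is Lipschitz and bounded, with $B(0)=0$ and $B'(0)=1$.

(iii) The dilates $B_t(y):=tB(y/t)$ satisfy

$$|B_t(y)|\le C_B\min\{|y|,t\},\qquad B_t(y)\to y\ \text{ locally uniformly as }t\to\infty. \tag{3.4}$$

For large $t$ it follows that $|\prod_jB_t(y_j)-\prod_jy_j|\le\frac\eta2(1+|y|)^{q+1}$ on $\mathbb R^q$. By (i), choose $\Pi_0\in\mathcal N$ within $\eta/2$ of the product on $[-C_Bt,C_Bt]^q$. Then take $\Pi(y):=\Pi_0(B_t(y_1),\dots,B_t(y_q))$. □

LEMMA 3.3. *Under Assumptions 1 and 2, let $H\in\mathcal N$ and let $s,\kappa,R,D$ be as in Assumption 2. There is a constant $C$ such that*
$$|H(u_1,\dots,u_q)|_s\le C\bigl(1+\max_j|u_j|_s\bigr)^\kappa$$
*whenever all $u_j$ vanish outside $D$ and $\|u_j\|_2\le R$.*

*Proof.* For linear forms this follows from (2.3). Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $D$. If $u$ vanishes outside $D$, then

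$$F(u+y_0)-F(y_0)=F(u+y_0\chi)-F(y_0\chi), \tag{3.5}$$

so the assumptions give the claim for the other generators. Elements of $\mathcal N$ are Lipschitz and vanish at the origin. They therefore preserve vanishing outside $D$ and map bounded subsets of $L_2$ to bounded subsets. Since $\kappa>1$ is arbitrary, the claim passes to compositions. □

**3.3. Random sums and products.** The next two lemmas hold in every representation. The symbols $\epsilon_i$ and $\epsilon_{ij}$ denote independent, uniformly distributed signs.

LEMMA 3.4. *If $0<s<s_1$ and $|u_i|_{s_1}\le A$ for $i=1,\dots,K$, then*
$$\mathbb E\,\Bigl|\sum_i\epsilon_iu_i\Bigr|_s^2\le C(s,s_1)K^{2s+1}A^2 .$$

*Proof.* For $l\ge0$, choose an admissible set with at most $2^l-1$ elements such that the part $\mathbf r_{i,l}$ of $\mathbf u_i$ outside it has norm at most $2A2^{-ls_1}$. Let $K(2^l-1)\le N<K(2^{l+1}-1)$. Taking the union of these sets over $i$ gives $\sigma_N(\sum\epsilon_iu_i)\le\|\sum\epsilon_i\mathbf r_{i,l}\|$. Hence
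$$\mathbb E\,\Bigl|\sum_i\epsilon_iu_i\Bigr|_s^2\le\sum_{l\ge0}(K2^{l+1})^{2s}\,\mathbb E\,\Bigl\|\sum_i\epsilon_i\mathbf r_{i,l}\Bigr\|^2\le4^{s+1}K^{2s+1}A^2\sum_{l\ge0}4^{l(s-s_1)}.\qquad\square$$

LEMMA 3.5. *Let $v_{ij}$, $1\le i\le K$, $1\le j\le q$, be bounded real functions with compact support in $\Omega$. Put*
$$P:=\prod_{j=1}^q\sum_i\epsilon_{ij}v_{ij},\qquad Z(x,y):=\prod_{j=1}^q\sum_iv_{ij}(x)v_{ij}(y).$$
*Then, for all $N\ge0$,*

$$\mathbb E\,\sigma_N(P)^2\ge c_\Phi^2\int Z(x,x)\,dx-3^{q/2}C_\Phi^2\Bigl(N\iint Z^2\Bigr)^{1/2}. \tag{3.6}$$

*Proof.* We have $Z(x,y)=\mathbb E\,P(x)P(y)$. Let $\mathcal Z$ be the integral operator with this kernel, and let $p_\lambda=\langle P,\varphi_\lambda\rangle$. We apply Khintchine's inequality $\mathbb E|\sum\epsilon_ia_i|^4\le3(\sum|a_i|^2)^2$ to each of the $q$ families of signs in turn, together with Minkowski's inequality. This yields
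$$\mathbb E|p_\lambda|^4\le3^q(\mathbb E|p_\lambda|^2)^2=3^q\langle\mathcal Z\varphi_\lambda,\varphi_\lambda\rangle^2\le3^qC_\Phi^2\|\mathcal Z\varphi_\lambda\|_2^2 .$$
Applying (2.1) to $Z(x,\cdot)$ and integrating in $x$ gives $\sum_\lambda\|\mathcal Z\varphi_\lambda\|_2^2\le C_\Phi^2\iint Z^2$. By the Cauchy–Schwarz inequality,
$$\sigma_N(P)^2\ge c_\Phi^2\|P\|_2^2-\Bigl(N\sum_\lambda|p_\lambda|^4\Bigr)^{1/2}.$$
Taking expectations and using Jensen's inequality proves (3.6). □

We now combine these facts with sparse evaluation. The outcome is that a sparse random function must be strongly correlated at many pairs of points. The use of high powers of a correlation is familiar from Welch's bound [20].

PROPOSITION 3.6. *Suppose that Assumptions 1 and 2 hold. Fix $0<s<s_1<s^*$, $\kappa>1$, $q\in\mathbb N$, $c_0>0$, and a compact set $D\subset\Omega$. Then there is a constant $C$ with the following property.*

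*Let $v$ be a jointly measurable random function that vanishes outside $D$ and satisfies $|v(x)|\le1$ and $|v|_{s_1}\le A$. Suppose that, for some $0<\rho\le1$, the kernel $\Gamma(x,y):=\rho^{-1}\mathbb E\,v(x)v(y)$ satisfies*
$$\Gamma(x,x)\le1,\qquad\int\Gamma(x,x)\,dx\ge c_0 .$$
*Then, for every real $n\ge1$,*

$$I^{-s}\le C\bigl(1+n^s\rho^{-1/\tau}A\bigr)^\kappa,\qquad\text{where}\quad I:=\iint_{D\times D}\Bigl(\Gamma^2+\frac1n\Bigr)^q. \tag{3.7}$$

*Proof.* All constants below are independent of $v,\rho,A$, and $n$. Let $K=\lceil n/\rho\rceil$, so that $n\le K\rho\le2n$. Take independent copies $v_{ij}$ of $v$, independent of the signs, and put
$$G_j:=(K\rho)^{-1/2}\sum_{i=1}^K\epsilon_{ij}v_{ij},\qquad P:=G_1\cdots G_q .$$

We first show that $P$ is not sparse. The kernels $\Gamma_j(x,y):=(K\rho)^{-1}\sum_iv_{ij}(x)v_{ij}(y)$ are independent. They have mean $\Gamma(x,y)$ and variance at most
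$$(K\rho)^{-2}K\,\mathbb E\,v(x)^2v(y)^2\le(K\rho)^{-1}\le1/n .$$
Apply (3.6) conditionally on the $v_{ij}$ and then average. Since $\int\Gamma(x,x)^q\,dx\ge c_0^q|D|^{1-q}$, we obtain
$$\mathbb E\,\sigma_N(P)^2\ge c_\Phi^2c_0^q|D|^{1-q}-C(NI)^{1/2}.$$
Thus there are $c_1,c_2>0$ such that $\mathbb E\,\sigma_N(P)^2\ge4c_1^2$ for $N:=\lfloor c_2/I\rfloor$.

Next we imitate the product. Since $\cosh t\le1+t^2$ for $|t|\le1$,
$$\mathbb E\,e^{\pm G_j(x)}\le\Bigl(1+\frac{\mathbb E\,v(x)^2}{K\rho}\Bigr)^K\le e .$$
Hence each moment of $G_j(x)$ is uniformly bounded. Take $\Pi$ from Lemma 3.2(iii) and put $w:=\Pi(G_1,\dots,G_q)$. Both $w$ and $P$ vanish outside $D$, so $\mathbb E\|w-P\|_2^2\le C\eta^2$. By (2.2) we can fix $\eta$, and with it $\Pi$, so that $\mathbb E\,\sigma_N(w)^2\ge c_1^2$. We always have $\sigma_N(w)\le C_\Phi\|\Pi\|_\infty|D|^{1/2}$. It follows that $\sigma_N(w)\ge c_1/2$ with probability at least some fixed $p_0>0$.

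Finally, $\mathbb E\|G_j\|_2^2\le|D|$, and Lemma 3.4 gives
$$\mathbb E|G_j|_s^2\le CK^{2s}\rho^{-1}A^2\le C\bigl(n^s\rho^{-1/\tau}A\bigr)^2 .$$
By Markov's inequality, there is a realization for which $\sigma_N(w)\ge c_1/2$ and, for all $j$, both $\|G_j\|_2\le C$ and $|G_j|_s\le Cn^s\rho^{-1/\tau}A$. For this realization,
$$|w|_s\ge(N+1)^sc_1/2\ge cI^{-s}.$$
Lemma 3.3 with $H=\Pi$ bounds $|w|_s$ by the right side of (3.7). □

**3.4. An inverse estimate.** We shall apply Proposition 3.6 to a function in random position. The next lemma is a form of the resolution of the identity for the continuous wavelet transform [7, Chapter 2].

LEMMA 3.7. *Let $E_0\subset\mathbb G$ be compact. For all $g\in L_2(\mathbb R^d)$ and $x\in\mathbb R^d$,*

$$\int_{E_0}|g_T(x)|^2\,dT\le C\|g\|_2^2. \tag{3.8}$$

*If $\hat g(\xi)=0$ for $|\xi|\le M$, then for all $\phi\in L_2(\mathbb R^d)$,*

$$\int_{E_0}|\langle g_T,\phi\rangle|^2\,dT\le CM^{-d}\|g\|_2^2\|\phi\|_2^2. \tag{3.9}$$

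*The constants depend only on $E_0$ and $d$.*

*Proof.* On $E_0$ the dilation factor $a$ lies in a compact subset of $(0,\infty)$. Integrating first over $b\in\mathbb R^d$ gives (3.8).

We have $\widehat{g_T}(\xi)=a^de^{-ib\cdot\xi}\hat g(aO^{-1}\xi)$. By Plancherel's theorem in $b$, the left side of (3.9) is at most
$$C\int|\hat\phi(\xi)|^2\int_0^\infty\!\!\int_{O(d)}|\hat g(aO^{-1}\xi)|^2\,dO\,\frac{da}a\,d\xi .$$
In polar coordinates, the inner double integral equals $c_d\int|\hat g(\zeta)|^2|\zeta|^{-d}d\zeta$ for $\xi\neq0$. This is at most $CM^{-d}\|g\|_2^2$. □

PROPOSITION 3.8. *Suppose that Assumptions 1 and 2 hold. Fix $0<s<s_1<s^*$, $0<\alpha<sd$, and compact sets $D\subset\Omega$ and $E_0\subset\mathbb G$ with $|E_0|>0$. There are $\varepsilon,h_0,C>0$ with the following property.*

*Let $0<|h|\le h_0$ and let $z\in L_2(\mathbb R^d)$ be real. Suppose that $v:=\Delta_hz$ satisfies*
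$$|v(x)|\le1,\qquad\|v\|_2\ge|h|^\varepsilon\|z\|_2 .$$
*Suppose also that $v_T$ vanishes outside $D$ and $|v_T|_{s_1}\le A$ for all $T$ in a measurable set $E\subset E_0$ with $|E|\ge|E_0|/2$. Then*

$$\|v\|_2^{2/\tau}\le C|h|^\alpha A. \tag{3.10}$$

*Proof.* Choose $\varepsilon\in(0,1/2)$ and $\kappa>1$ with
$$sd(1-2\varepsilon)/\kappa-2\varepsilon s\ge\alpha,$$
and an integer $q\ge d/(2\varepsilon)$. We may assume $v\ne0$ and $h_0\le1$.

Let $T$ be uniformly distributed in $E$, and put $\rho:=\sup_x\mathbb E\,v_T(x)^2\le1$. By (3.8), $\rho\le C\|v\|_2^2$. On the other hand, $\rho|D|\ge\mathbb E\|v_T\|_2^2\ge c\|v\|_2^2$. Hence $\rho$ is comparable to $\|v\|_2^2$, and Proposition 3.6 applies to $v_T$ with a fixed $c_0$.

To estimate $I$, let $M:=|h|^{-1+2\varepsilon}$ and split $v=v'+v''$, where $v'$ carries the frequencies $|\xi|\le M$. Since $|\hat v(\xi)|\le|h||\xi||\hat z(\xi)|$,
$$\|v'\|_2\le|h|^{2\varepsilon}\|z\|_2\le|h|^\varepsilon\|v\|_2 .$$
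Put $\Gamma''(x,y):=\rho^{-1}\mathbb E\,v''_T(x)v''_T(y)$. The Cauchy–Schwarz inequality and (3.8) give
$$|\Gamma''|\le C,\qquad|\Gamma-\Gamma''|\le C|h|^\varepsilon .$$
If $T'$ is an independent copy of $T$, then (3.9) gives
$$\iint(\Gamma'')^2=\rho^{-2}\,\mathbb E\langle v''_T,v''_{T'}\rangle^2\le CM^{-d}.$$
With $n:=|h|^{-2\varepsilon}$ we conclude that
$$I\le C\iint(\Gamma'')^2+C|h|^{2\varepsilon q}\le CM^{-d}.$$

Now (3.7) reads
$$M^{sd/\kappa}\le C\bigl(1+|h|^{-2\varepsilon s}\rho^{-1/\tau}A\bigr).$$
For small $h_0$ the constant term is absorbed by the left side. The choice of $\varepsilon$ and $\kappa$ then gives $\rho^{1/\tau}\le C|h|^\alpha A$. □

**3.5. Removing large values.** Estimate (3.10) controls an $L_2$-norm, whereas wavelet sparsity is governed by $L_\tau$ with $\tau<2$. Small values of a difference of $f$ may dominate its $L_\tau$ quasi norm and yet be negligible in $L_2$. We expose them by truncation. Because the constant in (3.1) depends on the $L_2$-norm of the argument, the truncation has to proceed in several steps.

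Let $f$ and $s_1$ be as in the first part of Theorem 3.1, and fix $0<s<s_1$. The map $T\mapsto|f_T|_{s_1}$ is lower semicontinuous on $\mathbb G_f$. It is therefore bounded on some compact set $E_0\subset\mathbb G_f$ of positive measure. The set $D:=\bigcup_{T\in E_0}T(\operatorname{supp}f)$ is a compact subset of $\Omega$. We write
$$\|g\|_*:=\sup_{t>0}t\,|\{|g|>t\}|^{1/\tau}$$
for the weak $L_\tau$ quasi norm.

PROPOSITION 3.9. *For all $r\in\mathbb N$, $\eta>0$, and $0<\alpha<sd$, there are $C,h_0>0$ such that*

$$\|\Delta_h^{r+1}f\|_*\le\eta\|\Delta_h^rf\|_*+C|h|^\alpha,\qquad0<|h|\le h_0. \tag{3.11}$$

*Proof.* Constants may depend on everything except $h$. Let $g:=\Delta_h^rf$ and $W:=\|\Delta_hg\|_*$. We may assume $W>\eta\|g\|_*$ and $W>|h|^{sd}$, and we must prove $W\le C|h|^\alpha$.

*Step 1: Choice of a level.* Choose $\theta>0$ such that $\mu:=|\{|\Delta_hg|>\theta\}|$ satisfies $\theta^\tau\mu\ge W^\tau/2$. Since $f$ is bounded and compactly supported,

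$$\mu\le C,\qquad c|h|^{sd}\le\theta\le C. \tag{3.12}$$

For $u:=g/\theta$ and all $t>0$ we have

$$|\{|u|>t\}|\le2\eta^{-\tau}\mu t^{-\tau},\qquad\int\min\{|u|,t\}^2\le C\mu t^{2-\tau}. \tag{3.13}$$

The second bound follows by integrating the first.

*Step 2: Truncation.* Fix $\alpha'\in(\alpha,sd)$, and let $\varepsilon$ be given by Proposition 3.8 for $\alpha'$. Choose $\delta$ and then an integer $J$ with
$$0<\delta<\min\{\varepsilon,sd\},\qquad\delta(1+2/\tau)\le\alpha'-\alpha,\qquad sd(1-\tau/2)^J<\delta .$$
Put
$$L:=|h|^{-\delta},\qquad t_j:=\max\{L,\theta^{-(1-\tau/2)^j}\}.$$
Then $1\le t_j\le t_0$ and $t_j^{1-\tau/2}\le t_{j+1}$. By (3.12), $t_J=L$ for small $h$. Define
$$u_0:=u,\qquad u_{j+1}:=B_{t_j}(u_j)\quad(0\le j\le J),\qquad z:=u_{J+1}.$$
By (3.4), $|u_{j+1}|\le C\min\{|u|,t_j\}$. Using (3.13), and $t_0\ge1/\theta$ for $j=0$, we obtain

$$\|u_j/t_j\|_2\le C\quad(0\le j\le J),\qquad\|z\|_\infty\le C_BL,\qquad\|z\|_2^2\le C\mu L^2. \tag{3.14}$$

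*Step 3: The oscillation survives.* Fix $R$ with $4(\eta R)^{-\tau}\le1/2$. By (3.13), the set of $x$ satisfying
$$|\Delta_hu(x)|>1,\qquad|u(x)|\le R,\qquad|u(x+h)|\le R$$
has measure at least $\mu/2$. The number $J$ is fixed, and all $t_j\ge L\to\infty$ as $h\to0$. By (3.4), the map $B_{t_J}\circ\dots\circ B_{t_0}$ is therefore within $1/4$ of the identity on $[-R,R]$ for small $h$. Hence

$$\|\Delta_hz\|_2^2\ge\mu/8. \tag{3.15}$$

Together with (3.14), this gives $\|\Delta_hz\|_2\ge cL^{-1}\|z\|_2\ge|h|^\varepsilon\|z\|_2$ for small $h$.

*Step 4: Sparsity survives.* Let $S_hx:=x-h$, so that $(f(\cdot+h))_T=f_{TS_h}$. Suppose that $TS_{ih}\in E_0$ for $0\le i\le r$. Then $u_T$ vanishes outside $D$, and $|u_T|_{s_1}\le C/\theta\le Ct_0$. By (3.14), Lemma 3.3 applies to $B$ with the argument $(u_j)_T/t_j$. It gives
$$|(u_{j+1})_T|_{s_1}\le Ct_j\bigl(1+|(u_j)_T|_{s_1}/t_j\bigr)^\kappa\le C\bigl(t_0+|(u_j)_T|_{s_1}\bigr)^\kappa .$$
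Choose $\kappa>1$ with $sd(\kappa^{J+1}-1)\le\delta$. By (3.12), both $t_0\le C|h|^{-sd}$ and $t_0\le CL/\theta$. Therefore

$$|z_T|_{s_1}\le Ct_0^{\kappa^{J+1}}\le CLt_0\le CL^2/\theta. \tag{3.16}$$

Now let $E:=\{T:TS_{ih}\in E_0\text{ for }0\le i\le r+1\}$. Passing from $T$ to $TS_h$ replaces $b$ by $b-aOh$. Continuity of translations in $L_1(db)$ and dominated convergence give $|E|\ge|E_0|/2$ for small $h$. For $T\in E$, the function $(\Delta_hz)_T=z_{TS_h}-z_T$ vanishes outside $D$. By (3.16), it satisfies $|(\Delta_hz)_T|_{s_1}\le CL^2/\theta$.

*Step 5: Conclusion.* We have verified the hypotheses of Proposition 3.8 for $z/(2C_BL)$, with $A=CL/\theta$. By (3.15), its conclusion gives
$$(\mu/L^2)^{1/\tau}\le C|h|^{\alpha'}L/\theta .$$
Hence $W\le C\theta\mu^{1/\tau}\le C|h|^{\alpha'}L^{1+2/\tau}\le C|h|^\alpha$. □

**3.6. Proof of Theorem 3.1.** Given $s'<s_1$, fix $s\in(s',s_1)$. We argue as in the proof of Marchaud's inequality.

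If $U$ denotes the shift by $h$, then $\Delta_{2h}^r=(U+1)^r\Delta_h^r$, and the polynomial $(U+1)^r-2^r$ is divisible by $U-1$. Thus $\Delta_h^rf-2^{-r}\Delta_{2h}^rf$ is a fixed linear combination of shifts of $\Delta_h^{r+1}f$. With $\omega(h):=\|\Delta_h^rf\|_*$, this gives
$$\omega(h)\le c_\tau2^{-r}\omega(2h)+C_r\|\Delta_h^{r+1}f\|_*,$$
where $c_\tau$ is the constant in the quasi-triangle inequality for $\|\cdot\|_*$.

Choose $r>sd$ with $2c_\tau2^{-r}\le2^{-sd}$, and apply (3.11) with $\eta=1/(2C_r)$. We get
$$\omega(h)\le2^{-sd}\omega(2h)+C|h|^\alpha,\qquad0<|h|\le h_0 .$$
The function $\omega$ is bounded and $\alpha<sd$. Iterating until the step exceeds $h_0$ therefore yields

$$\|\Delta_h^rf\|_*\le C_\alpha|h|^\alpha\qquad\text{for every }0<\alpha<sd. \tag{3.17}$$

Since $f$ is bounded, $\|\Delta_h^rf\|_p^p\le C\|\Delta_h^rf\|_*^\tau$ for every $p>\tau$. Take $\alpha\in(s'd,sd)$ and $p:=\alpha\tau/(s'd)>\tau$. Then $\|\Delta_h^rf\|_p\le C|h|^{s'd}$. As $\alpha\to sd$,
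$$\frac1p\to s'+\frac{s'}{2s}<s'+\frac12 .$$
This proves (3.2).

For (3.3), let $\bar s$ be the essential supremum of $\min\{\operatorname{rate}(f_T),s^*\}$ over $\mathbb G_f$. Every $s_1\in(0,\bar s)$ satisfies the hypothesis of the first part. Besov spaces are invariant under similarities, so (3.2) and (W2) give $\operatorname{rate}_\Psi(f_T)\ge\bar s$ for all $T$. □

## 4. Verification and sharpness of the assumptions

**4.1. Verification for wavelets.** Wavelets belong to the class of representations just considered, so Theorem 3.1 identifies a best member of that class. This follows from known results by a standard nonlinear interpolation argument.

PROPOSITION 4.1. *For $\Psi$ with unconstrained index sets, Assumptions 1 and 2 hold, even with $\kappa=1$, in the following cases:*

(i) *$F$ is any Lipschitz function with $F(0)=0$, and $s^*=1/d$;*

(ii) *$F(y)=|y|$ and $s^*(d-1)\le3/2$.*

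*Proof.* Assumption 1 follows from (W1). Let $s<s_1<s^*$, $1/\tau_1=s_1+1/2$, and $X:=B^{s_1d}_{\tau_1}(L_{\tau_1})$. In both cases $\|F(u)\|_X\le C\|u\|_X$.

In case (i) this holds because $s_1d<1$, so that $X$ is described by first differences. In case (ii) we use the truncation theorem: $u\mapsto|u|$ is bounded on the real space $B^\sigma_p(L_p(\mathbb R^d))$ if $d(1/p-1)_+<\sigma<1+1/p$. See [2], [16] for $p\ge1$ and [19, section 25] for $0<p<\infty$. For $X$ this condition reduces to $s_1(d-1)<3/2$.

Let $u_N$ be a best $N$-term approximation of $u$, $N\ge1$. By (W1), $\|u_N\|_X\le CN^{s_1-s}|u|_s$. Hence
$$\sigma_N(F(u))\le C\|u-u_N\|_2+CN^{-s_1}\|F(u_N)\|_X\le CN^{-s}|u|_s .$$
For $N=0$ we use the Lipschitz bound. □

No change of representation can enlarge the range in (ii).

COROLLARY 4.2. *If any representation satisfies Assumptions 1 and 2 with $F(y)=|y|$, then $s^*(d-1)\le3/2$.*

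*Proof.* Let $f=|\phi|$, where $\phi\in C_c^\infty(\mathbb R^d)$ equals $x_1$ near the origin. The assumptions give $f_T\in\mathcal A^{s_1}$ for all $T\in\mathbb G_f$ and $s_1<s^*$. Thus (3.17) holds for every $s<s^*$.

For small $h$ parallel to the first axis, $|\Delta_h^rf|\ge c|h|$ on a set of measure at least $c|h|$. Hence $\|\Delta_h^rf\|_*\ge c|h|^{1+1/\tau}$. Comparison with (3.17) gives $sd\le s+3/2$. □

**4.2. Two examples.** Let $\Omega=(0,1)^d$.

*Assumption 2 cannot be omitted.* Take the trigonometric basis with unconstrained index sets, a nonzero $\phi\in C_c^\infty(\mathbb R^d)$, and
$$f(x)=\phi(x)\sum_{j\ge1}2^{-j^2}\cos(2^{j^3}x_1).$$
For $T\in\mathbb G_f$, the Fourier coefficients of $\phi_Te^{i\xi\cdot x}$ are bounded in every $\ell_\tau$, uniformly in $\xi$. Thus $\operatorname{rate}(f_T)=\infty$ for all such $T$. However, $f$ lies in no $H^\sigma$ with $\sigma>0$. Since $f$ is bounded, (3.2) fails for every $s'>0$.

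*The null set in (3.3) cannot be omitted.* Let $A\subset\Omega$ be any compact set of positive measure. Split $\Omega$ into $A$ and its complement, and refine both parts by intersection with dyadic cubes. Take the associated orthonormal Haar basis, with the index sets of finite tree partitions as admissible sets.

Functions that are piecewise constant on a partition remain so under $F$. Hence $\sigma_N(F(u))\le\operatorname{Lip}(F)\,\sigma_N(u)$, and both assumptions hold with $s^*=1/d$. Yet the indicator function of $A$ has two nonzero coefficients, however rough $A$ may be.

## 5. Edges and bounded arguments

One might hope to escape Theorem 3.1 by letting the constant in (1.1) depend on $\|u\|_\infty$, or by asking only that rates be preserved. We show that neither relaxation helps a representation that resolves edges better than wavelets. Assumptions 1 and 2 are not made in this section. We use the convention $t_+^0=1_{t>0}$.

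THEOREM 5.1. *Let $d\ge2$, let $k,m\ge0$ be integers, and let $Q_0\subset\Omega$ be a closed cube with sides parallel to the axes. Suppose that for some*

$$s_1>\frac{k+1/2}{d-1} \tag{5.1}$$

*the representation satisfies*

$$|\phi\,(x_j-a)_+^k|_{s_1}\le C\|\phi\|_{C^m} \tag{5.2}$$

*for all $\phi\in C_c^\infty(\operatorname{int}Q_0)$ and all hyperplanes $x_j=a$, $1\le j\le d$, that meet $Q_0$. Let $F$ be continuous and not affine, with $F(0)=0$. Then for every $s^*>0$ there is a bounded real function $u$ supported in $Q_0$ such that*

$$\operatorname{rate}(F(u))<\min\{\operatorname{rate}(u),s^*\}. \tag{5.3}$$

*Proof.* Suppose that for some $s^*$ there is no such $u$. Taking the hyperplane in (5.2) through a lower face of $Q_0$ shows that $C_c^\infty(\operatorname{int}Q_0)\subset\mathcal A^{s_1}$.

Let $Q_1$ be the concentric cube of half the side length. For $0<s<\min\{s^*,s_1\}$, let $V_s$ be the linear space of bounded functions supported in $Q_1$ with rate at least $s$. By (3.5) and our supposition,

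$$H(u_1,\dots,u_q)\in V_s\qquad\text{for all }H\in\mathcal N\text{ and }u_1,\dots,u_q\in V_s. \tag{5.4}$$

*Step 1: One block.* Let $\beta$ be the B-spline of degree $k$ with equally spaced knots and support $[0,1]$, normalized to have maximum $1$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]^d$.

Let $Q=x^0+[0,\delta]^d\subset Q_1$ with $\delta\le1$, and let $M\ge8$ be an integer. For $0\le i<M$ and $1\le j\le d$, put
$$v_{ij}(x):=\phi\Bigl(\frac{x-x^0}\delta\Bigr)\,\beta\Bigl(\frac{M(x_j-x_j^0)}\delta-i\Bigr),\qquad G_j:=\sum_i\epsilon_{ij}v_{ij}.$$
Then $|G_j(x)|\le1$ almost everywhere. Since $\beta$ is a combination of $k+2$ truncated powers, (5.2) gives $|v_{ij}|_{s_1}\le C\delta^{-m-k}M^k$.

Consider the kernel $Z$ of Lemma 3.5 with $q=d$. It is bounded by $1$, and it vanishes unless $x$ and $y$ lie in the same one of the $M^d$ congruent subcubes of $Q$. Thus $\iint Z^2\le\delta^{2d}M^{-d}$. The subcubes on which the cutoff equals $1$ give $\int Z(x,x)\,dx\ge c\delta^d$. By (3.6), there are $c_1,c_2>0$, independent of $Q$ and $M$, such that
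$$\mathbb E\,\sigma_{2N}(G_1\cdots G_d)^2\ge4c_1^2\delta^d,\qquad N:=\lfloor c_2M^d\rfloor .$$

By Lemma 3.2(i), fix $\Pi\in\mathcal N$ within $\min\{1,c_1/C_\Phi\}$ of the product on $[-1,1]^d$. Then $w:=\Pi(G_1,\dots,G_d)$ is supported in $Q$ and bounded by $2$. By (2.2), $\mathbb E\,\sigma_{2N}(w)^2\ge c_1^2\delta^d$. Hence $\sigma_{2N}(w)\ge c_1\delta^{d/2}/2$ with probability bounded below, independently of $Q$ and $M$.

Choose $s_2<s_1$ that still satisfies (5.1), so that
$$\nu:=1+\frac{k+1/2}{s_2}<d .$$
By Lemma 3.4 and Markov's inequality, the signs can be chosen so that

$$\sigma_{2N}(w)\ge c\,\delta^{d/2},\qquad|G_j|_{s_2}\le C\delta^{-m-k}M^{\nu s_2}\quad(1\le j\le d). \tag{5.5}$$

*Step 2: The size of the block.* Since $\|G_j\|_2\le\delta^{d/2}$, (2.3) and (5.5) give, for $s<s_2$,
$$|G_j|_s\le C\delta^{(d/2)(1-\gamma s)}M^{\nu s},\qquad\gamma:=\frac{d+2m+2k}{ds_2}.$$
Fix $\nu'\in(\nu,d)$. Then fix $s<\min\{s_2,s^*\}$ so small that $\nu'(1-\gamma s)>\nu$, and tie $\delta$ to $M$ by $\delta^{d/2}=M^{-\nu's}$. As $M\to\infty$ we have $\delta\to0$ and $|G_j|_s\to0$, while

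$$\sigma_{2N}(w)\ge cM^{-\nu's},\qquad\|w\|_2\le2M^{-\nu's}. \tag{5.6}$$

*Step 3: Assembling blocks.* Choose blocks $G_j^{(l)},w^{(l)}$, $l\ge1$, with parameters $M_l,N_l$, on pairwise disjoint cubes in $Q_1$. Let $M_l$ increase so fast that
$$|G_j^{(l)}|_s\le2^{-(s+1)l},\qquad\sum_{i>l}M_i^{-\nu's}\le\frac{M_l^{-\nu's}}l,\qquad\sigma_{N_l}\Bigl(\sum_{i<l}w^{(i)}\Bigr)\le\frac{M_l^{-\nu's}}l .$$
The last condition can be met because, by (5.4), the finite sum has rate at least $s>\nu's/d$.

The functions $u_j:=\sum_lG_j^{(l)}$ are bounded. By (2.3) and lower semicontinuity,
$$|u_j|_s\le\sum_l2^{sl}|G_j^{(l)}|_s\le1 .$$
Hence (5.4) shows that $w^*:=\Pi(u_1,\dots,u_d)=\sum_lw^{(l)}$ belongs to $V_s$. On the other hand, (2.2) and (5.6) give
$$cM_l^{-\nu's}\le\sigma_{2N_l}(w^{(l)})\le\sigma_{N_l}(w^*)+\frac Cl\,M_l^{-\nu's}.$$
Since $N_l$ is comparable to $M_l^d$, this forces $\operatorname{rate}(w^*)\le\nu's/d<s$, a contradiction. □

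COROLLARY 5.2. *The conclusion of Theorem 5.1 holds, with unconstrained index sets, for the curvelet frame of [3] and the shearlet frames of [11], [14]. It also holds for orthonormal tensor product wavelet bases of sufficiently high order in every dimension $d\ge2$.*

*Proof.* The cited papers prove $\sigma_N\le CN^{-1}(\log N)^{3/2}$ for $N\ge2$, uniformly on the planar cartoon class. If $Q_0$ is a small square in the middle of the unit square, then $\phi1_{x_j>a}=\phi1_A$ for a smooth convex set $A$ with a flat side and uniformly bounded curvature. So (5.2) holds with $k=0$, $m=2$, and any $s_1\in(1/2,1)$.

For tensor product wavelets, $\phi1_{x_j>a}$ is smooth in all variables except $x_j$. In that variable only boundedly many wavelets per level meet the jump. Given $\tau>0$, the usual estimates from vanishing moments therefore bound the $\ell_\tau$ quasi norm of the coefficients by $C\|\phi\|_{C^m}$, provided that $m$ and the order are large enough. □

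*Remark 5.1.* The threshold (5.1) is sharp. Isotropic wavelets satisfy (5.2) with $s_1=(k+1/2)/(d-1)$ and large $m$. Indeed, on level $l$ the hyperplane contributes $O(2^{l(d-1)})$ coefficients of size $O(2^{-l(k+d/2)})$. Nevertheless, every smooth $F$ with $F(0)=0$ maps $B^{sd}_\tau(L_\tau)\cap L_\infty$ into itself [17, section 5.3.4]. By (W1), such an $F$ preserves the unconstrained wavelet rates of bounded functions, up to the order of the basis.

*Remark 5.2.* Both theorems concern coefficients that depend linearly and stably on the function, with input and output measured in $L_2$. They make no assertion about adaptively chosen anisotropic meshes, about coefficients selected nonlinearly from a redundant dictionary, or about maps from $H^t$ to its dual with $t>0$.

## REFERENCES

[1] D. G. BHIMANI AND P. K. RATNAKUMAR, *Functions operating on modulation spaces and nonlinear dispersive equations*, J. Funct. Anal., 270 (2016), pp. 621–648.

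[2] G. BOURDAUD AND Y. MEYER, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

[3] E. J. CANDÈS AND D. L. DONOHO, *New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities*, Comm. Pure Appl. Math., 57 (2004), pp. 219–266.

[4] A. COHEN, W. DAHMEN, I. DAUBECHIES, AND R. DEVORE, *Tree approximation and optimal encoding*, Appl. Comput. Harmon. Anal., 11 (2001), pp. 192–226.

[5] A. COHEN, W. DAHMEN, AND R. DEVORE, *Sparse evaluation of compositions of functions using multiscale expansions*, SIAM J. Math. Anal., 35 (2003), pp. 279–303.

[6] A. COHEN, W. DAHMEN, AND R. DEVORE, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal., 41 (2003), pp. 1785–1823.

[7] I. DAUBECHIES, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[8] R. DEVORE, *Nonlinear approximation*, Acta Numer., 7 (1998), pp. 51–150.

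[9] D. L. DONOHO, *Unconditional bases are optimal bases for data compression and for statistical estimation*, Appl. Comput. Harmon. Anal., 1 (1993), pp. 100–115.

[10] D. ELBRÄCHTER AND P. PETERSEN, *Compositional approximation can strictly outperform superpositional approximation*, preprint, arXiv:2606.08727, 2026.

[11] K. GUO AND D. LABATE, *Optimally sparse multidimensional representation using shearlets*, SIAM J. Math. Anal., 39 (2007), pp. 298–318.

[12] H. HELSON, J.-P. KAHANE, Y. KATZNELSON, AND W. RUDIN, *The functions which operate on Fourier transforms*, Acta Math., 102 (1959), pp. 135–157.

[13] B. S. KASHIN, *Approximation properties of complete orthonormal systems*, Trudy Mat. Inst. Steklov., 172 (1985), pp. 187–191.

[14] G. KUTYNIOK AND W.-Q. LIM, *Compactly supported shearlets are optimally sparse*, J. Approx. Theory, 163 (2011), pp. 1564–1589.

[15] M. LESHNO, V. YA. LIN, A. PINKUS, AND S. SCHOCKEN, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, 6 (1993), pp. 861–867.

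[16] P. OSWALD, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992), pp. 57–66.

[17] T. RUNST AND W. SICKEL, *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*, de Gruyter, Berlin, 1996.

[18] C. SCHWAB AND R. STEVENSON, *Fast evaluation of nonlinear functionals of tensor product wavelet expansions*, Numer. Math., 119 (2011), pp. 765–786.

[19] H. TRIEBEL, *The Structure of Functions*, Birkhäuser, Basel, 2001.

[20] L. R. WELCH, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974), pp. 397–399.
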